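# Time-minimal control of uniform Euler–Bernoulli beams: The bang–bang principle and chattering

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the time-minimal control of an undamped beam by a scalar input with a pointwise bound. The eigenfrequencies are assumed to be exponentially close to squares of integers, in a suitable time unit. This holds for every uniform Euler–Bernoulli beam with clamped, free, hinged or sliding ends. For all nonzero moment data that are square summable with some positive power weight, we prove that the time-minimal control exists, is unique and is bang–bang. The time-minimal controls of the truncated moment problems converge to it in $L^p$ for all $p<\infty$. If one end of the uniform beam is clamped or free and only finitely many moments are nonzero, as in a rest-to-rest rotation, the control switches infinitely often.

**Keywords:** Time-minimal control, moment problems, bang–bang principle, chattering, Euler–Bernoulli beam, discretization, nonharmonic Fourier series

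## 1. Introduction

Suppose that a flexible beam has to be turned through a given angle and brought to rest as fast as possible. The admissible controls are the solutions of a trigonometric moment problem. Krabs (1993, 1996) treats this problem with a bound on an $L^2$-norm. For such bounds, Gugat (1999) shows that the optimal value functions of the truncated moment problems converge uniformly, which justifies computing the minimal time from finitely many modes.

The limit of an actuator, however, is usually a pointwise bound $|u(t)|\le\beta$. Every truncated problem then has a unique time-minimal control. This control is bang–bang, that is, $|u(t)|=\beta$ almost everywhere, and it has finitely many switchings. Such controls are computed in Singh, Kabamba and McClamroch (1989) and Ben-Asher, Burns and Cliff (1992). Whether the beam itself behaves in this way is a different question, since a weak limit of bang–bang controls need not be bang–bang.

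The answer depends on the equation. The bang–bang principle holds for boundary control of the one-dimensional heat equation (Mizel and Seidman, 1997). It fails for the string (Gugat and Leugering, 2008). For wave-type systems, general arguments give saturation of the bound in the supremum norm (Lohéac and Zuazua, 2016). Lohéac and Tucsnak (2013) obtain the bang–bang property for systems of Schrödinger type. There the frequencies lie on a half-line, so the solutions are boundary values of holomorphic functions of time. A beam has frequencies of both signs, and this argument is not available.

We consider frequencies that are exponentially close to squares of integers, which covers all uniform beams with the classical boundary conditions. The moment data are nonzero and have an arbitrarily small amount of regularity beyond square summability. Under these assumptions we show the following.

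- For every $\beta>0$, the time-minimal control exists, is unique and is bang–bang (Theorem 7.1).
- The truncated value functions converge uniformly away from $T=0$, the minimal times converge, and the time-minimal controls converge in $L^p$ for $p<\infty$ (Theorem 8.1).
- For a uniform beam with a clamped or free end and data with finitely many nonzero moments, the time-minimal control has infinitely many switchings (Theorem 9.1).

To our knowledge, the bang–bang principle has not been proved before for an undamped beam with a scalar input. Tip masses, variable coefficients and torque bounds for a hub of positive inertia are not covered (see Remark 9.1).

The main step is to show that a switching function cannot vanish on a set of positive measure (Theorem 5.1). For integer frequencies, theorems of this kind go back to Zygmund. Nazarov (1993) gives a quantitative form when differences of frequencies have boundedly many representations, and Mikheev (1975) treats $\Lambda(p)$-sets with $p>2$. The squares violate the first condition. Whether they satisfy the second is a problem of Rudin (1960). The recent bound of Lewko (2026) for the $\Lambda(4)$-constant of the first $N$ squares is a power of $\log N$. The observability results of Burq and Zhu (2025) require sets of positive measure in space and time, so they do not apply to a scalar input.

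Moreover, the frequencies of a beam with a clamped or free end are not exact squares. Our proof makes use of this deviation. We construct a finite difference operator, adapted to the zero set, whose symbol vanishes to high order at all squares. It turns the switching function into a nonzero quasi-analytic function that still vanishes on a set of positive measure, which is impossible.

Exact squares need a separate argument, given in Section 4. We claim no priority for this auxiliary periodic case; for an earlier arithmetic approach to gap series, see Aleksandrov (1997).

## 2. Notation and assumptions

We write $e(x)=\exp(2\pi ix)$ and $\tau_hf=f(\cdot+h)$. Lebesgue measure is denoted by $|\cdot|$ and cardinality by $\#$. The spectrum of a $1$-periodic distribution is the set of integers at which its Fourier coefficients are nonzero. For $\Lambda\subset\mathbb Z$, let $\Lambda_q$ be the image of $\Lambda$ in $\mathbb Z/q\mathbb Z$. Let
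$$A=\{0,\pm1,\pm4,\pm9,\dots\}.$$
For a prime $p\equiv1 \pmod 4$, the number $-1$ is a square modulo $p$, so
$$\#A_p=(p+1)/2\le 3p/5.\tag{1}$$
Taking products of such primes, we obtain
$$\inf_q\ \#A_q/q=0.\tag{2}$$

Let an integer $L\ge0$ and numbers $0<\nu_1<\nu_2<\dots$ be given. Let $z_1,z_2,\dots$ be the functions
$$1,\ t,\ \dots,\ t^{L-1},\quad \cos2\pi\nu_1t,\ \sin2\pi\nu_1t,\ \cos2\pi\nu_2t,\ \sin2\pi\nu_2t,\ \dots$$
The monomials correspond to rigid motions. Throughout, we assume:

**(A1)** There are integers $1\le m_1<m_2<\dots$ and constants $C,\gamma>0$ such that $\varepsilon_n=\nu_n-m_n^2$ satisfies $|\varepsilon_n|\le Ce^{-\gamma m_n}$.

Put $\lambda_j=1$ if $z_j$ is a monomial, and $\lambda_j=m_n^2$ if $z_j$ has frequency $\nu_n$. For $s\in\mathbb R$, let $l^2_s$ be the space of real sequences with
$$\|\alpha\|_s=\Big(\sum_j\lambda_j^s\alpha_j^2\Big)^{1/2}<\infty .$$
We write $c\cdot\alpha=\sum_jc_j\alpha_j$. A sequence is called finite if it has finitely many nonzero entries. For the data $c$ of the moment problem we assume:

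**(A2)** $c\ne0$ and $c\in l^2_r$ for some $r>0$.

By Bessel's inequality for separated frequencies, $c\in l^2_0$ is necessary for the moment problem to have any solution in $L^2$.

For $\alpha\in l^2_{-r}$, the series $f_\alpha=\sum_j\alpha_jz_j$ defines a tempered distribution. Weak convergence in $l^2_{-r}$ implies convergence of these distributions. For $n\ge1$ put $\nu_{-n}=-\nu_n$, $m_{-n}=m_n$, $\varepsilon_{-n}=-\varepsilon_n$ and $\mu_{\pm n}=\pm m_n^2$. Then $\nu_n=\mu_n+\varepsilon_n$ for all $n\neq0$, and
$$f_\alpha(t)=P(t)+\sum_{n\ne0}a_ne(\nu_nt),\qquad \deg P<L,\quad a_n=O(m_n^r).\tag{3}$$

**EXAMPLE 2.1** The positive angular frequencies of the beam $y_{tt}+y_{xxxx}=0$, $0<x<1$, are $k_n^2$, where $k_n$ runs through the positive roots of the following equations.

| Ends | Equation | $m_n$ |
|---|---|---|
| clamped–free | $\cos k\cosh k=-1$ | $4n-2$ |
| both clamped or both free | $\cos k\cosh k=1$ | $4n+2$ |
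| clamped–hinged or free–hinged | $\tan k=\tanh k$ | $4n+1$ |
| clamped–sliding or free–sliding | $\tan k=-\tanh k$ | $4n-1$ |
| both hinged or both sliding | $\sin k=0$ | $4n$ |
| hinged–sliding | $\cos k=0$ | $4n-2$ |

In each case $k_n-\pi m_n/4$ is exponentially small. In the time variable $\pi t/32$ we have $\nu_n=(4k_n/\pi)^2$, so (A1) holds. In the first four rows $\pi m_n/4$ is not a root, hence $\varepsilon_n\ne0$ for all $n$.

**EXAMPLE 2.2** The rotating beam, controlled by its angular acceleration, is described by
$$y_{tt}+y_{xxxx}=-x\,u(t),\qquad \vartheta''=u,$$
with a clamped end at $x=0$ and a free end at $x=1$. Let $\mathcal A=\partial_x^4$ with these boundary conditions. Let $\phi_n$ be its normalized eigenfunctions and $y_n$ the coefficients of $y$. We have
$$b_n=\int_0^1x\phi_n\,dx=k_n^{-4}\phi_n''(0)=\pm2k_n^{-2}.$$
The beam is at rest at the angle $\vartheta_1$ at time $T$ if and only if
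$$\int_0^Tu\,dt=-\vartheta'(0),\qquad\int_0^Ttu\,dt=\vartheta(0)-\vartheta_1,$$
$$\int_0^Tu\cos k_n^2t\,dt=\frac{y_n'(0)}{b_n},\qquad\int_0^Tu\sin k_n^2t\,dt=-\frac{k_n^2y_n(0)}{b_n}\qquad(n\ge1).$$
Thus (A2) holds if the initial state differs from the target and $(y(0),y_t(0))\in D(\mathcal A^{1+\eta})\times D(\mathcal A^{1/2+\eta})$ for some $\eta>0$. For a rest-to-rest rotation, $c$ has exactly one nonzero entry.

## 3. The problem

For $T,\beta>0$, let $U(T,\beta,c)$ be the set of real functions $u\in L^\infty(0,T)$ with $\|u\|_\infty\le\beta$ and
$$\int_0^Tuz_j\,dt=c_j\qquad(j\in\mathbb N).\tag{4}$$
The minimal controlling time is
$$T^*=\inf\{T>0:\ U(T,\beta,c)\ne\emptyset\}.$$
The elements of $U(T^*,\beta,c)$ are the time-minimal controls.

For fixed $T$, let $P_\infty(T)$ be the problem of minimizing $\|u\|_\infty$ subject to (4), and let $\omega(T)$ be its value. Keeping only the first $N$ equations in (4), we obtain the discretized problem $P_N(T)$, its value $\omega_N(T)$ and the minimal time $T_N^*$.

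## 4. Zero sets of periodic functions

In this section, $\Lambda\subset\mathbb Z$ is nonempty and $E\subset\mathbb R$ is a $1$-periodic set of positive measure. For $q\in\mathbb N$, $t\in\mathbb R$ and $R\subset\mathbb Z/q\mathbb Z$, define
$$J_q(t)=\{j\in\{0,\dots,q-1\}:\ t+j/q\in E\},$$
$$\operatorname{rk}_q(R,t)=\operatorname{rank}\big(e(jx/q)\big)_{j\in J_q(t),\,x\in R}.$$
Replacing $t$ by $t+1/q$ shifts $J_q(t)$ cyclically. This only permutes the rows and multiplies the columns by nonzero constants, so $\operatorname{rk}_q(R,\cdot)$ has period $1/q$. Let
$$\sigma(q)=\min_{\emptyset\ne R\subset\Lambda_q}\frac1{\#R}\int_0^1\operatorname{rk}_q(R,t)\,dt .$$
Then $\sigma(q)\le1$ and $\sigma(1)=|E\cap[0,1]|>0$.

The next proof combines two known ideas. One is the reduction modulo $p$ behind Chebotarev's theorem on the minors of the Fourier matrix (see Tao, 2005). The other is the count of zeros of a discrete Wronskian, as in Guruswami and Kopparty (2016).

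**LEMMA 4.1** *Let $q\in\mathbb N$ and $0<\theta<\sigma(q)$. For large primes $p$ there are sets $G_p\subset[0,1]$, with $|G_p|\to1$ as $p\to\infty$, that have the following property. If $t\in G_p$, and $R\subset\Lambda_{qp}$ has at most $\theta p$ elements in each residue class modulo $q$, then $\operatorname{rk}_{qp}(R,t)=\#R$.*

**Proof.** *Step 1: the set $G_p$.* Let $h=1/(qp)$. Call $s$ stable if $J_q(s+ih)=J_q(s)$ for $0\le i<q$. By continuity of translation in $L^1$, the measure of the set of stable points in $[0,1]$ tends to $1$.

For $\emptyset\neq S\subset\Lambda_q$, put $\psi_S(s)=\operatorname{rk}_q(S,s)$ if $s$ is stable and $\psi_S(s)=0$ otherwise. The operators $p^{-1}\sum_{y=0}^{p-1}\tau_{yh}$ are contractions of $L^1(\mathbb R/\mathbb Z)$. On functions of period $1/q$ they converge strongly to the mean value. Therefore
$$\frac1p\sum_{y=0}^{p-1}\tau_{yh}\psi_S\ \longrightarrow\ \int_0^1\operatorname{rk}_q(S,s)\,ds\ \ge\ \sigma(q)\,\#S$$
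in $L^1(0,1)$. Let $G_p$ be the set of $t\in[0,1]$ such that
$$\sum_{y=0}^{p-1}\psi_S(t+yh)>\theta p\,\#S\quad\text{for all }\emptyset\ne S\subset\Lambda_q.\tag{5}$$
Then $|G_p|\to1$.

*Step 2: reduction modulo $p$.* Let $\xi=e(h)$ and let $\mathfrak p$ be a maximal ideal of $\mathbb Z[\xi]$ containing $p$. Let $w$ be the image of $\xi$ in the field $K=\mathbb Z[\xi]/\mathfrak p$. Since $(w^q-1)^p=w^{qp}-1=0$, we have $w^q=1$.

Each nonzero minor of the $q\times q$ matrix $(e(jv/q))_{j,v}$ divides its norm from $\mathbb Q(e(1/q))$, which is a nonzero integer independent of $p$. For large $p$, none of these minors lies in $\mathfrak p$. Hence every submatrix has the same rank as the corresponding submatrix of $(w^{pjv})_{j,v}$ over $K$. In particular, the elements $w^v$, $v\in\mathbb Z/q\mathbb Z$, are distinct.

Let $t$ and $R$ be as in the statement. Suppose that the columns $(\xi^{yx})_{y\in J_{qp}(t)}$, $x\in R$, are linearly dependent. For each class $v$ modulo $q$, list the elements of $R$ in this class as $x_0,x_1,\dots$. Replace the column of $x_l$ by the divided differences of the functions $z\mapsto z^y$ at the nodes $\xi^{x_0},\dots,\xi^{x_l}$. This is an invertible column operation over $\mathbb C$.

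The new entry in row $y$ is the sum of the $\binom yl$ monomials of degree $y-l$ in the nodes. It lies in $\mathbb Z[\xi]$, and its image in $K$ is $\binom ylw^{v(y-l)}$. Reduction cannot increase the rank, so the reduced columns are dependent over $K$.

Since $l<\theta p<p$, the expression $\binom Yl$ is a polynomial of exact degree $l$ over $K$. We thus obtain a nonempty set $S\subset\Lambda_q$ and nonzero polynomials $F_v\in K[Y]$, $v\in S$, of degree less than $\theta p$, such that
$$\sum_{v\in S}w^{vy}F_v(y)=0\quad\text{whenever } t+yh\in E.\tag{6}$$
By periodicity modulo $qp$, this holds for all such $y\in\mathbb Z$.

*Step 3: counting zeros.* Let $d=\#S\le q$ and
$$W(Y)=\big(w^{vi}F_v(Y+i)\big)_{v\in S,\ 0\le i<d}.$$
The coefficient of $Y^{\sum\deg F_v}$ in $\det W$ is the product of the leading coefficients of the $F_v$ and the Vandermonde determinant of the $w^v$. Hence $\det W$ is a nonzero polynomial of degree less than $\theta pd$.

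Let $s=t+yh$ be stable and $j\in J_q(s)$. For $0\le i<d$ we have
$$t+(y+i+pj)h=s+ih+j/q\in E.$$
By (6), the row vector $(w^{pjv}w^{vy})_{v\in S}$ annihilates $W(y)$. As $j$ runs through $J_q(s)$, these vectors span a space of dimension $\psi_S(s)$, by Step 2. After a constant invertible row operation, $\psi_S(s)$ rows of $W(Y)$ are therefore divisible by $Y-y$. Thus $\det W$ has a zero of order at least $\psi_S(t+yh)$ at $y$.

The points $y=0,\dots,p-1$ are distinct in $K$. By (5), $\det W$ has more than $\theta pd$ zeros counted with multiplicity, a contradiction. □

**THEOREM 4.1** *Suppose that there is $\rho\in(0,1)$ with $\#\Lambda_p\le\rho p$ for infinitely many primes $p$. If a complex function $f\in L^1(\mathbb R/\mathbb Z)$ with spectrum in $\Lambda$ vanishes on a set of positive measure, then $f=0$.*

**Proof.** Let $E$ be the zero set of $f$. Fix $q$ and $0<\theta<\sigma(q)$, and let $p>q$ tend to infinity along the given primes. By the Chinese remainder theorem, each class modulo $q$ contains at most $\rho p$ elements of $\Lambda_{qp}$.

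Given $R\subset\Lambda_{qp}$, retain in each class as many elements as possible, up to $\lfloor\theta p\rfloor$. Lemma 4.1, applied to this subset, gives
$$\sigma(qp)\ge|G_p|\min\{1,\lfloor\theta p\rfloor/(\rho p)\}.$$
Hence $\sigma^*=\sup_q\sigma(q)>0$ satisfies $\sigma^*\ge\min\{1,\sigma^*/\rho\}$. This forces $\sigma^*=1$.

Now choose $q$ and $\theta$ with $\rho<\theta<\sigma(q)$. Then Lemma 4.1 applies to $R=\Lambda_{qp}$. With $h=1/(qp)$, put
$$f_x(t)=h\sum_{j=0}^{qp-1}f(t+jh)e(-jxh).$$
This is the part of $f$ with frequencies congruent to $x$ modulo $qp$, so it vanishes for $x\notin\Lambda_{qp}$. Consequently, for almost all $t$ and all $j$,
$$f(t+jh)=\sum_{x\in\Lambda_{qp}}f_x(t)e(jxh).$$
The left side vanishes for $j\in J_{qp}(t)$. If $t\in G_p$, this system has full column rank, so all $f_x(t)$ vanish. Thus $f=0$ almost everywhere on $G_p$. Since $|G_p|\to1$, the assertion follows. □

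By (1), the theorem applies to $\Lambda=A$.

## 5. Zero sets of switching functions

We return to the series (3). The first lemma is a quasi-analyticity statement of classical type (compare Mandelbrojt, 1935).

**LEMMA 5.1** *There is $M>0$, depending only on the sequences in (A1), with the following property. If $d_n=O(e^{-Mm_n})$ and the zeros of $g(t)=\sum_{n\ne0}d_ne(\nu_nt)$ accumulate at some $t_0\in\mathbb R$, then all $d_n$ vanish.*

**Proof.** By (A1), there is $\kappa>0$ with $\nu_j\ge\kappa j^2$ for $j\ge1$. The product formula for $\sinh$ yields a constant $M_0$ such that
$$\prod_{j\ge1}\Big(1+\frac{|\nu_n|}{\nu_j}\Big)^2\le\exp\big(2\pi\sqrt{|\nu_n|/\kappa}\big)\le e^{M_0m_n}.\tag{7}$$
Let $M=M_0+1$. The function $g$ is smooth, and all its derivatives vanish at $t_0$. Hence for every polynomial $Q$,
$$\sum_{n\ne0}d_ne(\nu_nt_0)Q(\nu_n)=0.$$
Fix $l\ne0$. For $N\ge|l|$, take
$$Q_N(x)=\prod_{0<|j|\le N,\ j\ne l}(1-x/\nu_j).$$
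The terms with $|n|\le N$, $n\ne l$, vanish. By (7), the sum of the terms with $|n|>N$ tends to zero. Finally,
$$Q_N(\nu_l)=2\prod_{1\le j\le N,\ j\ne|l|}(1-\nu_l^2/\nu_j^2)$$
has a nonzero limit. Thus $d_l=0$. □

**LEMMA 5.2 (AN ADAPTED DIFFERENCE OPERATOR)** *Let $E\subset\mathbb R$ be bounded with $|E|>0$, and let $k\in\mathbb N$. There exist $q\in\mathbb N$, a finite set $J\subset\mathbb Z$ and complex numbers $b_j$, $j\in J$, not all zero, such that:*

*(i) the set $E'=\{t:\ t+j/q\in E\text{ for all }j\in J\}$ has positive measure;*

*(ii) the function $B(x)=\sum_{j\in J}b_je(jx/q)$ has a zero of order at least $k$ at each point of $A$.*

**Proof.** By (2), we can choose $q$ with $k\,\#A_q<q|E|$. Let $J(t)=\{j\in\mathbb Z:\ t+j/q\in E\}$. Then
$$\int_0^{1/q}\#J(t)\,dt=|E|,$$
so $\#J(t)>k\,\#A_q$ on a subset of $[0,1/q]$ of positive measure. Only finitely many sets $J(t)$ occur there. Hence one of them, $J$, satisfies (i).

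Since $B$ has period $q$, condition (ii) consists of $k\,\#A_q$ homogeneous linear equations in $\#J$ unknowns. It has a nontrivial solution. □

**THEOREM 5.1 (UNIQUENESS)** *Assume (A1). Let $r>0$ and $\alpha\in l^2_{-r}$. If $f_\alpha$ is locally integrable and vanishes on a set of positive measure, then $\alpha=0$.*

**Proof.** Write $f=f_\alpha$ in the form (3). Let $E$ be a bounded set of positive measure on which $f=0$, and let
$$X=\{n:\ a_n\varepsilon_n\ne0\}.$$

We first show that $X$ is finite. Apply Lemma 5.2 with $k\ge L$ and $k\gamma>M$. The function $g=\sum_{j\in J}b_j\tau_{j/q}f$ vanishes on $E'$. Since $B$ has a zero of order at least $L$ at $0$, the difference operator annihilates $P$. Thus
$$g(t)=\sum_{n\ne0}a_nB(\nu_n)e(\nu_nt).$$
The derivative $B^{(k)}$ is bounded on $\mathbb R$. Taylor's formula at $\mu_n\in A$ gives $B(\nu_n)=O(|\varepsilon_n|^k)$, hence
$$a_nB(\nu_n)=O(m_n^re^{-k\gamma m_n})=O(e^{-Mm_n}).$$
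The continuous representative of $g$ vanishes almost everywhere on $E'$, so its zeros accumulate. Lemma 5.1 yields $a_nB(\nu_n)=0$ for all $n$.

If $X$ were infinite, there would be an integer $v$ with $\mu_n\equiv v\pmod q$ for infinitely many $n\in X$. For these $n$ we would have $B(v+\varepsilon_n)=0$ and $0\ne\varepsilon_n\to0$. This is impossible, because $B$ is entire and not identically zero. So $X$ is finite.

For $h>0$, consider
$$g_h=(\tau_h-1)^L\prod_{n\in X}\big(\tau_h-e(\nu_nh)\big)f.$$
This function is locally integrable and $1$-periodic, with spectrum in $A$. It vanishes on $\bigcap_{0\le i\le L+\#X}(E-ih)$, which has positive measure for small $h$. By Theorem 4.1, $g_h=0$ for all small $h$.

For fixed $l\notin X$, the coefficient $a_l$ is multiplied in $g_h$ by
$$(e(\nu_lh)-1)^L\prod_{n\in X}\big(e(\nu_lh)-e(\nu_nh)\big),$$
which is nonzero for small $h>0$. Hence $a_l=0$. So the sum (3) is finite and $f$ is analytic. Therefore $f=0$, and $\alpha=0$ by linear independence. □

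## 6. An observability inequality in $L^1$

Bounded sequences in $L^1$ may converge to singular measures. We show that this does not happen for our series. The proof of absolute continuity below follows the localization idea of Meyer (1968). The use of the divisor bound is classical.

**LEMMA 6.1** *Let $T,r>0$. Let $\phi$ be a $1$-periodic distribution with spectrum in $A$ whose restriction to $(0,T)$ is a finite measure. Then $\phi\in L^1(\mathbb R/\mathbb Z)$ and*
$$\sum_k(1+|k|)^{-r}|\hat\phi(k)|^2\le C_{r,T}\|\phi\|^2_{L^1(0,T)}.$$

**Proof.** Choose $q$ with $D=\#A_q<qT$. The operator $\prod_{x\in A_q}(\tau_{1/q}-e(x/q))$ annihilates $\phi$. So $\phi$ is a fixed linear combination of the translates $\tau_{-i/q}\phi$, $1\le i\le D$.

If $\phi$ is a finite measure on $(0,S)$ with $S\ge T$, it is therefore a finite measure on $(D/q,S+1/q)$, and hence on $(0,S+1/q)$. After finitely many steps we find that $\phi$ is a measure on $\mathbb R/\mathbb Z$. Its total variation is at most $C_T$ times its total variation on $(0,T)$.

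Let $\phi_l$ be the part of $\phi$ with frequencies divisible by $9^l$. Every element of $A$ that is not divisible by $9^l$ lies in one of the classes $\pm9^i$ modulo $3\cdot9^i$, $0\le i<l$. In each of these classes, all elements of $A$ have the same sign.

The part of $\phi$ in a residue class is a finite combination of translates of $\phi$, hence a measure. By the theorem of F. and M. Riesz, a measure with one-sided spectrum is absolutely continuous. So $\phi-\phi_l$ is absolutely continuous. The singular part of $\phi$ thus has period $9^{-l}$ for every $l$. It is then a multiple of Lebesgue measure, and hence zero.

An integer $k\ne0$ has $O_\eta(|k|^\eta)$ representations as a difference of two squares, for every $\eta>0$. Let $\psi$ have spectrum in $A\cap[-N,N]$. Split $\psi$ into its parts $\psi_+$ and $\psi_-$ with nonnegative and negative frequencies. Parseval's identity for $|\psi_\pm|^2$ and the Cauchy–Schwarz inequality give $\|\psi\|_4\le C_\eta N^\eta\|\psi\|_2$. Since $\|\psi\|_2^3\le\|\psi\|_1\|\psi\|_4^2$, it follows that
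$$\|\psi\|_2\le C_\eta^2N^{2\eta}\|\psi\|_1.$$
Applying this to the Fejér mean of $\phi$ of order $2N$, we obtain
$$\sum_{|k|\le N}|\hat\phi(k)|^2\le C'_\eta N^{4\eta}\|\phi\|^2_{L^1(0,1)}.$$
Summation over dyadic $N$, with $4\eta<r$, completes the proof. □

**LEMMA 6.2** *Let $T,r>0$ and $\alpha\in l^2_{-r}$. Suppose that $f_\alpha$ is a finite measure on $(0,T)$. Then:*

*(i) $f_\alpha\in L^1_{\rm loc}(\mathbb R)$, and there are finite sequences $\alpha^k\to\alpha$ in $l^2_{-r}$ with $f_{\alpha^k}\to f_\alpha$ in $L^1_{\rm loc}(\mathbb R)$;*

*(ii) $\|\alpha\|_{-r}\le C\|f_\alpha\|_{L^1(0,T)}$, with $C$ independent of $\alpha$.*

**Proof.** Write $f_\alpha=\phi_\alpha+g_\alpha$, where $\phi_\alpha=\sum_{n\neq0}a_ne(\mu_nt)$. We have $|e(\nu_nt)-e(\mu_nt)|\le2\pi|\varepsilon_nt|$. By (A1), $g_\alpha$ is continuous and
$$\sup_{|t|\le S}|g_\alpha(t)|\le C_S\|\alpha\|_{-r-1}\qquad(S>0).\tag{8}$$
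So Lemma 6.1 applies to $\phi_\alpha$, and $f_\alpha$ is locally integrable.

Define $\alpha^k$ by keeping $P$ and multiplying $a_n$ by $\max\{0,1-m_n^2/k\}$. Then $\alpha^k\to\alpha$ in $l^2_{-r}$. Fejér's theorem and (8) give (i).

Lemma 6.1 and (8) also yield
$$\|\alpha\|_{-r}\le C\big(\|f_\alpha\|_{L^1(0,T)}+\|\alpha\|_{-r-1}\big).\tag{9}$$
If (ii) fails, there is a sequence with $\|\alpha^k\|_{-r}=1$ and $\|f_{\alpha^k}\|_{L^1(0,T)}\to0$. A subsequence converges weakly in $l^2_{-r}$, and strongly in $l^2_{-r-1}$, to a limit $\alpha$. By (9), $\alpha\ne0$. But $f_\alpha=0$ on $(0,T)$, which contradicts (i) and Theorem 5.1. □

## 7. The bang–bang principle

From now on, $r$ is the exponent in (A2).

**LEMMA 7.1 (DUAL PROBLEM)** *For every $T>0$, problem $P_\infty(T)$ has a solution, and*
$$0<\omega(T)=\sup\{c\cdot\alpha:\ \alpha\text{ finite},\ \|f_\alpha\|_{L^1(0,T)}\le1\}<\infty.\tag{10}$$
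*If $u\in L^\infty(0,T)$ satisfies (4), $\alpha\in l^2_{-r}$ and $f_\alpha$ is locally integrable, then*
$$\int_0^Tuf_\alpha\,dt=c\cdot\alpha.\tag{11}$$

**Proof.** The supremum is positive since $c\ne0$. It is finite by (A2) and Lemma 6.2(ii). It is a lower bound for the norm of every solution of (4). By the Hahn–Banach theorem, the functional $f_\alpha\mapsto c\cdot\alpha$ extends to $L^1(0,T)$ with the same norm. The extension is represented by a solution of (4) that attains the lower bound.

Equation (11) holds for finite $\alpha$ by (4), and in general by Lemma 6.2(i). □

Since controls can be extended by zero, $\omega$ is nonincreasing.

**LEMMA 7.2 (LIMITS OF DUAL SOLUTIONS)** *Let $0<T_1\le T_2\le\dots$ and $T=\lim T_k\le\infty$. There is $\alpha\in l^2_{-r}$ such that $f_\alpha$ is locally integrable and*
$$\int_0^T|f_\alpha|\,dt\le1,\qquad c\cdot\alpha=\lim_{k\to\infty}\omega(T_k).$$

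**Proof.** Choose finite $\alpha^k$ with $\|f_{\alpha^k}\|_{L^1(0,T_k)}\le1$ and $c\cdot\alpha^k\ge\omega(T_k)-1/k$. By Lemma 6.2(ii) on $(0,T_1)$, a subsequence converges weakly in $l^2_{-r}$ to some $\alpha$. By (A2), $c\cdot\alpha=\lim\omega(T_k)$.

For every test function $\chi$ with support in $(0,T)$, we have $|\langle f_\alpha,\chi\rangle|\le\|\chi\|_\infty$. So $f_\alpha$ is a measure on $(0,T)$ of total variation at most $1$. By Lemma 6.2(i), it is locally integrable. □

**THEOREM 7.1 (BANG–BANG PRINCIPLE)** *Assume (A1) and (A2).*

*(i) For each $T>0$, problem $P_\infty(T)$ has exactly one solution. It has the form $u_T=\omega(T)\operatorname{sign}f_\alpha$, where $\alpha\in l^2_{-r}$ and $f_\alpha$ is locally integrable and nonzero almost everywhere.*

*(ii) The function $\omega$ is a continuous, strictly decreasing bijection of $(0,\infty)$ onto itself.*

*(iii) For each $\beta>0$, the minimal time $T^*$ is the unique root of $\omega(T)=\beta$. There is exactly one time-minimal control $u^*$, and $|u^*(t)|=\beta$ for almost all $t\in(0,T^*)$.*

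**Proof.** (i) Take $\alpha$ from Lemma 7.2 with $T_k=T$. Then $c\cdot\alpha=\omega(T)>0$, so $\alpha\ne0$. By Theorem 5.1, $f_\alpha\ne0$ almost everywhere. For any solution $u$ of $P_\infty(T)$, equation (11) gives
$$\omega(T)=\int_0^Tuf_\alpha\,dt\le\omega(T)\int_0^T|f_\alpha|\,dt\le\omega(T).$$
Equality forces $u=\omega(T)\operatorname{sign}f_\alpha$ almost everywhere.

(ii) Let $T'>T$. The extension of $u_T$ by zero is feasible for $P_\infty(T')$. By (i) it is not optimal, so $\omega(T')<\omega(T)$.

With $\alpha$ as in (i), equation (11) on $(0,T')$ gives
$$\omega(T)=c\cdot\alpha\le\omega(T')\,\|f_\alpha\|_{L^1(0,T')}.$$
The last factor tends to $1$ as $T'\downarrow T$. Hence $\omega$ is continuous from the right.

If $T_k\uparrow T<\infty$, Lemma 7.2 and (11) give
$$\lim_k\omega(T_k)=\int_0^Tu_Tf_\alpha\,dt\le\omega(T)$$
for the corresponding $\alpha$. Hence $\omega$ is continuous from the left.

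The inequalities $|c_j|\le\omega(T)\|z_j\|_{L^1(0,T)}$ show that $\omega(T)\to\infty$ as $T\to0$.

Finally, suppose that $\lim_{T\to\infty}\omega(T)>0$. Lemma 7.2 gives $\alpha\ne0$ with $f_\alpha\in L^1(0,\infty)$. Translation changes neither the moduli $|a_n|$ nor the leading coefficient of $P$ in (3). Lemma 6.2(ii), applied to the translates, therefore bounds $\|f_\alpha\|_{L^1(k,k+1)}$ from below by a positive constant independent of $k$. This is a contradiction.

(iii) The set $U(T,\beta,c)$ is nonempty if and only if $\omega(T)\le\beta$. By (ii), $\omega(T^*)=\beta$. Thus $U(T^*,\beta,c)$ is the solution set of $P_\infty(T^*)$, and (i) applies. □

## 8. Convergence of the discretized problems

Let $N$ be so large that $(c_1,\dots,c_N)\ne0$. The proofs of Section 7 apply to $P_N(T)$ when $\alpha$ is restricted to sequences supported in $\{1,\dots,N\}$. So $\omega_N$ is continuous and strictly decreasing, $\omega_N(T_N^*)=\beta$, and there is a unique time-minimal control $u_N^*$. It equals $\beta$ times the sign of a nonzero entire function, so it has finitely many switchings. We extend it by zero beyond $T_N^*$.

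**THEOREM 8.1 (CONVERGENCE)** *Assume (A1) and (A2). For each $\underline T>0$, the functions $\omega_N$ increase to $\omega$ uniformly on $[\underline T,\infty)$. For each $\beta>0$, we have $T_N^*\uparrow T^*$ and*
$$\lim_{N\to\infty}\|u_N^*-u^*\|_{L^p(0,T^*)}=0\qquad(1\le p<\infty).$$

**Proof.** Formula (10) and its analogue for $\omega_N$ show that $\omega_N\uparrow\omega$ pointwise. As in Gugat (1999), Dini's theorem gives uniform convergence on compact intervals. Since $0\le\omega_N\le\omega$ and $\omega$ vanishes at infinity, the convergence is uniform on $[\underline T,\infty)$.

We have $T_N^*\le T_{N+1}^*\le T^*$. If $T<T^*$, then $\omega(T)>\beta$. For large $N$ it follows that $\omega_N(T)>\beta$, that is, $T_N^*>T$. So $T_N^*\uparrow T^*$.

Every weak cluster point of $(u_N^*)$ in $L^2(0,T^*)$ belongs to $U(T^*,\beta,c)=\{u^*\}$. Hence $u_N^*\to u^*$ weakly. By the bang–bang principle,
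$$\|u_N^*\|_{L^2}^2=\beta^2T_N^*\longrightarrow\beta^2T^*=\|u^*\|_{L^2}^2 .$$
Thus the convergence is strong in $L^2$. Since the controls are uniformly bounded, it is strong in $L^p$ for all $p<\infty$. □

## 9. Chattering

In this section we also assume:

**(A3)** The sequence $(m_n)_{n\ge1}$ is an arithmetic progression, and $\varepsilon_n\ne0$ for all large $n$.

By Example 2.1, this holds for every uniform beam with at least one clamped or free end.

We use the following theorem of Hardy and Littlewood (1914). For finitely many real polynomials without constant term, there is a sequence of integers tending to infinity along which all of them tend to $0$ modulo $1$.

**THEOREM 9.1 (CHATTERING)** *Assume (A1) and (A3). Let $c\ne0$ be finite and $\beta>0$. Then $u^*$ is not equal almost everywhere to a step function with finitely many jumps. The number of switchings of $u_N^*$ tends to infinity with $N$.*

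**Proof.** Suppose that $u^*$ is such a step function, and extend it by zero to $\mathbb R$. Its derivative is $\sum_{j=1}^Jb_j\delta_{t_j}$ with $J\ge1$, distinct $t_j\in[0,T^*]$ and $b_j\ne0$. Since $c$ is finite, integration by parts in (4) gives $\sum_jb_je(\nu_nt_j)=0$ for all large $n$. Put
$$S_l(n)=\sum_{j=1}^Jb_j\,t_j^l\,e(m_n^2t_j).$$
Then $|S_l(n)|\le C(T^*)^l$, and for large $n$,
$$\sum_{l\ge0}\frac{(2\pi i\varepsilon_n)^l}{l!}S_l(n)=0.\tag{12}$$

We show by induction on $l$ that $S_l$ vanishes identically. Suppose that this holds for all indices less than $l$. Dividing (12) by $\varepsilon_n^l$, we find $S_l(n)=O(|\varepsilon_n|)\to0$.

Now fix $n$. By (A3), the expressions $(m_{n+k}^2-m_n^2)t_j$ are polynomials in $k$ without constant term. So $S_l(n+k)\to S_l(n)$ along a sequence $k\to\infty$. Hence $S_l(n)=0$, which completes the induction.

The equations $S_l(1)=0$, $0\le l<J$, form a Vandermonde system for the numbers $b_je(m_1^2t_j)$. Thus all $b_j$ vanish, a contradiction.

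If a subsequence of $(u_N^*)$ had a bounded number of switchings, a further subsequence would converge in $L^1$ to a step function with finitely many jumps. By Theorem 8.1 this function would be $u^*$, which is impossible. □

We summarize the results for the rotating beam.

**THEOREM 9.2** *Let the beam of Example 2.2 be turned from rest to rest through a nonzero angle, with angular acceleration bounded by $\beta>0$. There is exactly one time-minimal control. It takes only the values $\pm\beta$ almost everywhere, and it switches infinitely often. It is the limit in $L^p$, $1\le p<\infty$, of the time-minimal controls of the discretized problems.*

**Proof.** By Examples 2.1 and 2.2, assumptions (A1)–(A3) hold and $c$ is finite. Apply Theorems 7.1, 8.1 and 9.1. □

**REMARK 9.1** The exponential rate in (A1) is needed for our use of Lemma 5.1. If $\varepsilon_n$ decays only like a power of $n$, Lemma 5.2 produces functions of any finite order of smoothness, but not quasi-analytic ones. This is the situation when the bound is imposed on the torque at a hub of positive inertia. We do not prove the bang–bang principle in that case, for tip masses or general variable coefficients, or for the borderline exponent $r=0$ in (A2).
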